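# Minimax rates for profile likelihood estimation in a joint model of survival and ordinal data with an unknown number of latent classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite mixtures are used in joint models of ordinal responses and survival to avoid assumptions on the latent distribution. We determine the minimax rate for the association parameter when the number of classes is unknown, up to a constant factor in the exponent, for $n$ subjects and every number $M\ge2$ of visits. No polynomial rate is possible if $M=o(\log n)$. The profile likelihood estimator attains the optimal order of the exponent for all $M\le\log n$. Once $M$ exceeds an explicit multiple of $\log n$, a corrected partial likelihood is as efficient as if the latent variable were observed, and its variance has an explicit estimator.

**Keywords:** Efficient information; Joint model; Minimax rate; Mixture model; Ordinal response; Profile likelihood; Semiparametric model.

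## 1. Introduction

This paper determines how accurately the association between a longitudinal ordinal outcome and survival can be estimated when the latent variable linking them has an unknown distribution. We work with the model of Preedalikit et al. (2016) and Hirose and Liu (2018), in which a stereotype model and a Cox model share a latent variable with $R$ values. Hirose and Liu study the asymptotic normality and the variance of the profile likelihood estimator for a given $R$. In applications $R$ is not known. We ask what can be achieved without it.

The answer depends on the number $M$ of visits at which the questionnaire is completed. Put

$$
k_n=\frac{\log n}{\log\log n},\qquad 
\lambda=\min\Big\{1,\frac{\max(M,k_n)}{\log n}\Big\},\qquad
\kappa(n,M)=\min\Big\{\frac{M\log M}{\log\log n},\ \sqrt{\lambda\log(e/\lambda)}\Big\}. \tag{1}
$$

Theorem 3.2 shows that the minimax error lies between $n^{-C\kappa(n,M)}$ and $n^{-c\kappa(n,M)}$, where $c$ and $C$ do not depend on $n$ or $M$. There are four regimes.

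| Number of visits $M$ | Order of $\kappa(n,M)$ |
|---|---|
| from $2$ to $(\log\log n/\log\log\log n)^{1/2}$ | $M\log M/\log\log n$ |
| from there to $\log n/\log\log n$ | $(\log\log\log n/\log\log n)^{1/2}$ |
| from there to $\log n$ | $\{(M/\log n)\log(e\log n/M)\}^{1/2}$ |
| above $\log n$ | $1$ |

Thus the association is identified from two visits, but the minimax error is $n^{-o(1)}$ whenever $M=o(\log n)$. Theorem 3.1 shows that the difficulty is also present at fixed parameter values: the efficient information decreases faster than exponentially in $R$. Theorem 3.3 gives efficient root-$n$ inference from a multiple of $\log n$ visits.

The method rests on two results about exponential moments. With $\theta$ the latent variable and $\delta_0$ the association, the data measure weighted means of $e^{(s+j\delta_0)\theta}$. Here $s$ comes from the responses and $j$ from the survival time. Theorem 2.1 constructs mixtures that these means cannot separate. It is most damaging when $\delta_0$ is close to a rational number, so that the exponents form clusters. Theorem 2.2 is a converse that holds uniformly in $\delta_0$. Section 3 applies both to the joint model.

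For normal random effects, root-$n$ theory is due to Zeng and Cai (2005). Robustness to the latent distribution when the longitudinal data are informative was studied by Hsieh, Tseng and Wang (2006) and Rizopoulos, Verbeke and Molenberghs (2008). For continuous markers with normal errors, the conditional score of Tsiatis and Davidian (2001) and the corrected score of Wang (2006) need no model for the latent distribution and only a bounded number of measurements. Our lower bound shows that these methods have no root-$n$ counterpart in the ordinal model.

Singular information and slow rates in duration models without longitudinal data were found by Hahn (1994) and Ishwaran (1996). They concern confounding between frailty and duration dependence, whereas our lower bound holds with the baseline hazard known. For discrete panel data, Chamberlain (2010) proved that the information can vanish, and Dhaene and Weidner (2023) and Beyhum et al. (2026) constructed approximate moment conditions for moderately long panels.

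Lower bounds by moment matching are a standard technique (Lepski, Nemirovski and Spokoiny, 1999). We take the use of a regularized Christoffel function to locate a curve from Marx et al. (2021).

## 2. Matching and separating exponential moments

We write $\|\nu\|$ for the total variation norm of a signed measure and $\hat\nu(x)=\int e^{x\theta}d\nu(\theta)$. In this section $B>0$ and $B_0\ge1$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line.

**Theorem 2.1.** *Let $0\le x_1<\dots<x_K\le B_0K$ have gaps at least $\gamma\in(0,1]$. Let $d\ge1$ be an integer with $R=dK\ge B$, and put $h=B/R$. Let $\varphi_1,\dots,\varphi_K$ be entire functions, real on the real line, with $|\varphi_i(x)|\le1$ for $|x-x_i|\le1$. Then there is a real signed measure $\nu$ on $\{0,h,\dots,(R-1)h\}$ such that*

$$
\hat\nu^{(l)}(x_i)=\varphi_i^{(l)}(x_i)\quad(1\le i\le K,\ 0\le l<d),\qquad \|\nu\|\le(Cd/\gamma)^R .
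$$

**Proof.** Put $z_i=e^{hx_i}\in[1,C]$ and $\rho=h\gamma/2\le1/2$. Then $|z_i-z_{i'}|\ge2\rho|i-i'|$. On the disc $|z-z_i|\le\rho$ we have $|\log(z/z_i)|\le h$, so $\Phi_i(z)=\varphi_i(h^{-1}\log z)$ is bounded by one. On the same disc $W_i(z)=\prod_{i'\ne i}(z-z_{i'})^d$ satisfies

$$
|W_i(z)|\ge\{\rho^{K-1}(i-1)!\,(K-i)!\}^d\ge\rho^{R-d}(K/C)^R .
$$

Let $U_i$ be the Taylor polynomial of degree $d-1$ of $\Phi_i/W_i$ at $z_i$. By Cauchy's inequality its coefficients in powers of $z-z_i$ are bounded by $\{C/(\rho K)\}^R\le(Cd/\gamma)^R$.

The real polynomial $V=\sum_iW_iU_i$ has degree less than $R$, and $V-\Phi_i$ vanishes to order $d$ at $z_i$. Let $\nu\{rh\}$ be the coefficient of $z^r$ in $V$. Then $\hat\nu(x)=V(e^{hx})$ has the required derivatives. The sum of the absolute coefficients of a polynomial is submultiplicative, and it is at most $C$ for each factor $z-z_i$. This gives the bound on $\|\nu\|$. ∎

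**Theorem 2.2.** *Let $G$ and $\tilde G$ be probability measures on $[-B_0,B_0]^2$, concentrated on the lines $u=\sigma v+b$ and $u=\tilde\sigma v+\tilde b$. Suppose that $\sigma,\tilde\sigma\in[1/B_0,B_0]$ and $\mathrm{Var}_{\tilde G}(v)\ge1/B_0$. Let $\mu\le G$ and $\rho\tilde G\le\tilde\mu\le\tilde G$ be positive measures, with $\rho>0$. Let $d\ge1$ and $k\ge(1+B_0)d$ be integers, let $\varepsilon>0$, and suppose that*

$$
\Big|\int e^{su+jv}\,d(\mu-\tilde\mu)\Big|\le\varepsilon\qquad(s=0,\dots,2d;\ j=0,\dots,2k).
$$

*Then, for every $\xi\in(0,1/2]$,*

$$
|\sigma-\tilde\sigma|\le Ck\rho^{-1/2}\big\{C^{dk}\xi^{-d}\varepsilon^{1/2}+C^d\xi+(d+1)^{-cdk}\big\}. \tag{2}
$$

**Note.** No Diophantine condition is imposed on $\sigma$. The first and last terms of (2) cover the case of separated exponents $s\sigma+j$. The middle term covers the case where two of them nearly coincide.

**Proof.** *Step 1: representing a point of the second line on the first.* Let $\mathbf e(u,v)$ be the vector with entries $e^{su+jv}$, $0\le s\le d$, $0\le j\le k$. Its dimension is $N_0\le4k^2$. Put

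$$
\Sigma=\int\mathbf e\mathbf e^Td\mu,\qquad \Sigma_\varepsilon=\Sigma+N_0\varepsilon I,\qquad \mathcal K=\mathbf e^T\Sigma_\varepsilon^{-1}\mathbf e .
$$

By assumption $\int\mathbf e\mathbf e^Td\tilde\mu\le\Sigma_\varepsilon$. Taking a trace gives $\rho\int\mathcal K\,d\tilde G\le N_0$. By Markov's inequality, with $A=Ck\rho^{-1/2}$, the set $\{\mathcal K\le A^2\}$ has $\tilde G$-probability at least $1-1/(8B_0^3)$. By the variance condition, it contains two points of the support of $\tilde G$ whose $v$-coordinates differ by at least $c$.

Let $(u_0,v_0)$ be either point. Put $\mathbf a=\Sigma_\varepsilon^{-1}\mathbf e(u_0,v_0)$ and $d\nu=\mathbf a^T\mathbf e\,d\mu$. Since $\mathcal K(u_0,v_0)=\mathbf a^T\Sigma\mathbf a+N_0\varepsilon|\mathbf a|^2$,

$$
\|\nu\|\le A,\qquad\Big|\int\mathbf e\,d\nu-\mathbf e(u_0,v_0)\Big|=N_0\varepsilon|\mathbf a|\le A(N_0\varepsilon)^{1/2}.
$$

Define $g(x)=\int e^{x(v-v_0)}d\nu$ and $\beta=\exp(u_0-\sigma v_0-b)\in[c,C]$. As $\nu$ is carried by the first line, we obtain

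$$
|g(s\sigma+j)-\beta^s|\le\varepsilon':=C^kA\varepsilon^{1/2}\qquad(0\le s\le d,\ 0\le j\le k). \tag{3}
$$

We have $\log\beta=(\tilde\sigma-\sigma)v_0+\tilde b-b$ at both points. It therefore suffices to bound $|\beta-1|$ by the right side of (2). We may assume $\varepsilon'\le1/2$, since otherwise (2) is trivial.

*Step 2: two exponents are close.* Suppose that $|s\sigma-j|<\xi$ for some $1\le s<d$ and some integer $j$. Then $0\le j\le k$. Since $|g'|\le C^dA$ on $[0,B_0d+1]$, (3) gives

$$
|\beta-1|\le|\beta^s-1|\le2\varepsilon'+C^dA\xi .
$$

*Step 3: the exponents are separated.* Otherwise the $N=dk$ nodes $s\sigma+j$, $0\le s<d$, $0\le j<k$, are at least $\xi$ apart. They lie in $[0,2k]$. Let $h$ be either of the functions

$$
g(x+1)-g(x),\qquad g(x+\sigma)-\beta g(x).
$$

Then $h(x)=\int e^{xt}d\nu'(t)$ for a measure $\nu'$ on $[-2B_0,2B_0]$ with $\|\nu'\|\le CA$. By (3), $|h|\le C\varepsilon'$ at the nodes. We claim that

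$$
\sup_{[0,1+\sigma]}|h|\le E:=C^N\xi^{-d}\varepsilon'+CA(d+1)^{-cN}. \tag{4}
$$

Fix a node. In each of the $d$ progressions $\{s\sigma+j\}_j$, the point nearest to it is either the node itself or at distance at least $\xi$. The distances to the other points of the progression have product at least $(k-1)!/2^{k-1}$. Hence the product of the distances from the node to all other nodes is at least $\xi^d(k/C)^N$.

It follows that the Lagrange interpolant of $h$ is bounded on $[0,2k]$ by $C^N\xi^{-d}\varepsilon'$. The interpolation error is at most

$$
\frac{(2k)^N}{N!}\sup_{[0,2k]}|h^{(N)}|\le A(C/d)^N .
$$

This proves (4) when $d$ exceeds a constant $d_0$.

For $d\le d_0$, put $t_0=2B_0$ and use the binomial series

$$
e^{xt}=e^{xt_0}\sum_{i\ge0}\binom xi(e^{t-t_0}-1)^i,\qquad |t|\le t_0,\quad 0\le x\le1+\sigma .
$$

The terms with $i<k$ form a linear combination of $e^{jt}$, $0\le j<k$, whose absolute coefficients sum to at most $C^k$. The remainder is at most $C(1-e^{-2t_0})^k$. Integration against $\nu'$ proves (4) in this case too.

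Finally let $m_0=\sup_{[0,1]}|g|$ and $m_1=\sup_{[\sigma,\sigma+1]}|g|$. By (3), $m_0\ge1/2$. The first choice of $h$ shows that $g$ is nearly periodic with period one, so $|m_1-m_0|\le CE$. The second gives $|m_1-\beta m_0|\le E$. Thus $|\beta-1|\le CE$. ∎

## 3. Joint mixture model with an unknown number of classes

**Ordinal responses:** A subject has a latent value $\theta$ and a treatment indicator $X\in\{0,1\}$. At each of $M$ visits the subject answers $J$ items on a scale $1,\dots,L$. Given $(\theta,X)$ the responses $Y=(Y_{jm})$ are independent, with

$$
P(Y_{jm}=\ell\mid\theta,X)=p_{j\ell}(\theta)=\frac{\exp\{a_\ell+\phi_\ell(b_j+\theta)\}}{\sum_{\ell'=1}^L\exp\{a_{\ell'}+\phi_{\ell'}(b_j+\theta)\}} .
$$

Here $a_1=b_1=0$ and $0=\phi_1\le\dots\le\phi_L=1$. We write $\alpha=(a,b,\phi)$. With $s(y)=\sum_{j,m}\phi_{y_{jm}}$, there are constants $c_y>0$ such that

$$
P(Y=y\mid\theta)=\frac{c_ye^{s(y)\theta}}{Z(\theta)},\qquad Z(\theta)=\sum_yc_ye^{s(y)\theta}. \tag{5}
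$$

**Survival time:** Given $(\theta,X)$, the failure time $T^*$ is independent of $Y$ and has cumulative hazard $\Lambda(t)e^{\delta_0\theta+\delta_1X}$. With a censoring time $T^c$, put $T=\min(T^*,T^c)$ and $\Delta=1\{T^*\le T^c\}$. We observe $n$ independent copies of $O=(Y,X,T,\Delta)$.

**Assumptions:** Fix $J\ge1$, $L\ge2$, $\tau>0$, $B>0$ and $0<c_0\le\min(1/2,B^2/32)$.

**(R1)** The item parameter $\alpha$ lies in a compact set $\mathcal A$ that contains a point with rational scores $\phi$.

**(R2)** The parameter $\delta=(\delta_0,\delta_1)$ lies in $D_0\times D_1$, where $D_0\subset(0,\infty)$ and $D_1\subset(-\infty,0)$ are compact intervals of positive length.

**(R3)** The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$ and $c_0\le\Lambda(\tau)\le1/c_0$. Each arm has probability at least $c_0$. The censoring time is independent of the other variables, $T^c\le\tau$, and $P(T^c=\tau)\ge c_0$.

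**(R4)** Given $X=x$, the distribution $G_x$ of $\theta$ has finitely many support points, all in $[-B,B]$, and variance at least $c_0$.

The signs in (R2) are a convention, since the order of the categories and the labels of the arms can be reversed.

Let $\mathcal P_M^+$ be the set of laws of $O$ satisfying (R1)–(R4). Let $\mathcal P_M$ be the subset with a common distribution $G=G_0=G_1$. This is the model of Hirose and Liu (2018) with the number of classes left free. The larger model allows $\theta$ to be a confounder.

Let $p_*>0$ be the minimum of $p_{11}(\theta)$ and $p_{1L}(\theta)$ over $\alpha\in\mathcal A$ and $|\theta|\le B$. From now on $c$ and $C$ depend only on the fixed quantities above, unless we say otherwise.

We use the following form of the survival density. Given $X=x$ and $e^{\delta_0\theta}=w$, the pair $(T,\Delta)$ has density

$$
f(w)=(we^{\delta_1x})^\Delta\exp\{-we^{\delta_1x}\Lambda(t)\}=\sum_{j\ge0}f_jw^j,\qquad|f_j|\le C^{j+1}/j!. \tag{6}
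$$

The dominating measure is $P(T^c\ge t)\,d\Lambda(t)$ on $\{\Delta=1\}$ and the law of $T^c$ on $\{\Delta=0\}$. Its total mass is at most $C$.

### 3.1 The efficient information when the number of classes is large

**Theorem 3.1.** *Fix $M$, $\alpha$ and $\delta$. Suppose that no two distinct values of $s(y)$ differ by an integer multiple of $\delta_0$. There is a constant $C$, depending also on $(M,\alpha,\delta)$, such that at every law in $\mathcal P_M$ with these parameters and $R\ge2$ distinct classes, the efficient information for $\delta_0$ is at most*

$$
(C/\log R)^{2R}.
$$

*This holds even if the class probabilities are the only nuisance parameters.*

**Note.** For given $M$ and $\alpha$, the hypothesis excludes only finitely many values of $\delta_0\in D_0$.

**Proof.** Let the classes be $\theta_1,\dots,\theta_R$, with probabilities $\pi_r>0$. For an observation $o$ define the entire function $k_o(\theta)=c_ye^{s(y)\theta}f(e^{\delta_0\theta})$. The density given $X$ is $p(o)=\sum_r\pi_rk_o(\theta_r)/Z(\theta_r)\ge c$. Its derivative in $\delta_0$ is

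$$
\dot p(o)=\sum_r\frac{\pi_r\theta_r}{\delta_0Z(\theta_r)}\{k_o'(\theta_r)-s(y)k_o(\theta_r)\}.
$$

As $s$ runs through the values of $s(y)$, the numbers $e^{2\pi\mathrm i s/\delta_0}$ are distinct. Polynomial interpolation gives finitely many constants $\gamma_l$ with $\sum_l\gamma_le^{2\pi\mathrm i ls/\delta_0}=s$ for all these $s$. Since $f(e^{\delta_0\theta})$ has period $2\pi\mathrm i/\delta_0$,

$$
s(y)k_o(\theta)=\sum_l\gamma_l\,k_o(\theta+2\pi\mathrm i l/\delta_0).
$$

Hence $\dot p(o)=\mathcal L(k_o)$ for a linear functional $\mathcal L$ that does not depend on $o$. It satisfies $|\mathcal L(k)|\le C\sup_{|\theta|\le\rho_0}|k(\theta)|$ for entire $k$, where $\rho_0\ge B$ does not depend on the classes.

Let $\Pi k_o$ be the polynomial interpolating $k_o$ at $\theta_1,\dots,\theta_R$. For $\rho\ge2\rho_0$, Hermite's contour formula for the remainder gives

$$
\sup_{|\theta|\le\rho_0}|k_o-\Pi k_o|\le2(4\rho_0/\rho)^R\sup_{|\theta|=\rho}|k_o|\le(C/\rho)^R\exp(Ce^{\delta_0\rho}).
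$$

For large $R$ take $\rho=\delta_0^{-1}\log R$. The right side is then at most $(C/\log R)^R$.

Now $\mathrm{Re}\,\mathcal L(\Pi k_o)=\sum_r\nu_rk_o(\theta_r)$ with real $\nu_r$ not depending on $o$. So the score $\dot p/p$ is uniformly within $(C/\log R)^R$ of $\sum_r\nu_rk_o(\theta_r)/p(o)$. After centering, the latter function is a score for the class probabilities. Centering does not increase its $L_2$ distance from $\dot p/p$. This proves the bound for large $R$. Since $\dot p/p$ is bounded, enlarging $C$ covers the remaining values. ∎

### 3.2 The minimax rate and the profile likelihood estimator

**Estimation procedure:** Put

$$
\Psi(O;\alpha,\delta,G,\Lambda)=\log\int P(Y\mid\theta)\,e^{\Delta(\delta_0\theta+\delta_1X)}\exp\{-\Lambda(T)e^{\delta_0\theta+\delta_1X}\}\,dG(\theta).
$$

The log profile likelihood is

$$
pl_n(\alpha,\delta,G)=\max_\Lambda\sum_{i=1}^n\big[\Delta_i\log\Lambda\{T_i\}+\Psi(O_i;\alpha,\delta,G,\Lambda)\big],
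$$

where the maximum is over step functions with jumps at the observed failure times. Let $(\hat\alpha,\hat\delta,\hat G)$ come within one of the supremum of $pl_n$ subject to (R1), (R2) and (R4). The number of classes is neither bounded nor penalized.

**Main result:** For a model $\mathcal P$ and $i\in\{0,1\}$ define

$$
r_n(\delta_i,\mathcal P)=\inf\Big\{r:\ \text{some estimator }\tilde\delta_i\text{ satisfies }\sup_{P\in\mathcal P}P^n(|\tilde\delta_i-\delta_i|>r)\le0.05\Big\}.
$$

This is the smallest half-width of a fixed-width 95% confidence interval that is valid over $\mathcal P$.

**Theorem 3.2.** *There are constants $c,C,n_0$ such that the following hold for all $n\ge n_0$ and all $M\ge2$, with $\kappa=\kappa(n,M)$ defined in (1).*

*(a) $\ n^{-C\kappa}\le r_n(\delta_0,\mathcal P_M)\le n^{-c\kappa}$.*

*(b) If $M\le\log n$, the profile likelihood estimator satisfies $|\hat\delta_0-\delta_0|\le n^{-c\kappa}$ with probability tending to one, uniformly in $M$ and in $P\in\mathcal P_M$.*

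*(c) $\ r_n(\delta_1,\mathcal P_M^+)\ge n^{-C\kappa}$.*

**Note.** The lower bounds remain true when $\alpha$, $\Lambda$ and the locations of the classes are known, and there are at most $C\log n$ classes.

**Proof.** Put $d_*=\{\lambda\log(e/\lambda)\}^{-1/2}$. Directly from (1),

$$
1\le d_*\le(\log\log n)^{1/2},\qquad\lambda d_*\le\lambda^{1/2},\qquad\lambda d_*\log(2d_*)\asymp1/d_* . \tag{7}
$$

*Lower bounds.* Fix $\alpha\in\mathcal A$ with rational scores. Choose positive integers $p,Q$ such that every $Q\phi_\ell$ is an integer and $p/Q$ is interior to $D_0$. Then $Qs(y)\in\{0,\dots,QJM\}$, and $1\le Z\le C^M$ on $[-B,B]$. Fix an interior point $\delta_1$ of $D_1$, and fix $\Lambda$ and the laws of $X$ and $T^c$. Put $k=\lceil3k_n\rceil$, so that $C^k/k!\le n^{-2}$ for large $n$.

Let $G^0$ be uniform on the $R$ points of Theorem 2.1, and put $\mu^0=G^0/Z$. We shall choose a signed measure $\nu$ on these points with

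$$
\int e^{s(y)\theta}d\nu=0\ \text{ for all }y,\qquad\|Z\nu\|\le1/(2R). \tag{8}
$$

Put $\mu^1=\mu^0+\nu$ and $G^1=Z\mu^1$. By (5) and (8), $G^1$ is a probability measure with $G^1\ge G^0/2$. Both $G^0$ and $G^1$ have variance at least $B^2/32$.

We compare two laws $P^0$ and $P^1$, with $\eta>0$ to be chosen.

- For (a), let $P^0$ have parameters $(\delta_0+\eta,\delta_1,G^0)$ and let $P^1$ have $(\delta_0,\delta_1,G^1)$. Put $\omega(\theta)=\theta$.
- For (c), let $P^0$ have $(\delta_0,\delta_1+\eta)$ and $G^0$ in both arms. Let $P^1$ have $(\delta_0,\delta_1)$, with $G^0$ in arm 0 and $G^1$ in arm 1. Put $\omega(\theta)=1$.

In each arm where the laws differ, their densities are

$$
c_y\int e^{s(y)\theta}f(e^{\delta_0\theta+\eta\omega(\theta)})\,d\mu^0\qquad\text{and}\qquad c_y\int e^{s(y)\theta}f(e^{\delta_0\theta})\,d\mu^1 . \tag{9}
$$

By (5), a uniform error $\varepsilon$ in $f$ changes either density by at most $C\varepsilon$ in $L_1$. We give two constructions with $\|P^0-P^1\|\le Cn^{-2}$. The $n$-fold products are then within $C/n$, so the two-point argument gives $r_n\ge\eta/2$.

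*First construction: separated exponents.* Let $\delta_0$ be a quadratic irrational interior to $D_0$. Consider the $K=(QJM+1)(k+1)$ numbers

$$
x=i/Q+j\delta_0,\qquad0\le i\le QJM,\quad0\le j\le k .
$$

If two of them are within distance one, their values of $j$ differ by at most $CM$. By Liouville's inequality for quadratic irrationals, all gaps are therefore at least $\gamma=c/M$.

Apply Theorem 2.1, after rescaling, with $d=1$ and the constant functions

$$
\varphi_x=\int e^{x\theta}\{e^{j\eta\omega(\theta)}-1\}\,d\mu^0,\qquad|\varphi_x|\le C^K\eta .
$$

The equations with $j=0$ give the first part of (8). The second holds for $\eta=(CM)^{-K}$ with $C$ large.

When the series (6) is inserted in (9), the terms with $j\le k$ agree. Hence $\|P^0-P^1\|\le Cn^{-2}$. Moreover,

$$
\log(1/\eta)\le C\,\frac{M\log M}{\log\log n}\,\log n . \tag{10}
$$

*Second construction: clustered exponents.* Suppose $M\le\log n$. Put

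$$
d=\lceil d_*\rceil,\qquad\xi=n^{-3/d},\qquad\delta_0=p/Q+\xi .
$$

Take the nodes $x_i=i/Q$, $0\le i\le QJM+pk$. Their number is $K\le C\lambda\log n$. Apply Theorem 2.1 with this $d$, with $\gamma=1/Q$, and with

$$
\varphi_i(x)=\int e^{x\theta}\big\{e^{(x-x_i)\omega(\theta)\eta/\xi}-1\big\}\,d\mu^0 .
$$

For $\eta\le\xi$ these functions are bounded by $C^K\eta/\xi$ on $|x-x_i|\le1$. Since $\varphi_i(x_i)=0$, the first part of (8) holds. The second holds for $\eta=\xi(Cd)^{-dK}$ with $C$ large. Multiplied by $\xi^l$, the interpolation conditions read

$$
\int(\xi\theta)^le^{x_i\theta}d\mu^1=\int\{\xi\theta+\eta\omega(\theta)\}^le^{x_i\theta}d\mu^0\qquad(0\le l<d). \tag{11}
$$

The argument of $f$ in (9) is $e^{p\theta/Q}e^v$, where $v=\xi\theta+\eta\omega(\theta)$ or $v=\xi\theta$. In both cases $|v|\le C\xi$. By (6) and $j^d/d!\le e^j$,

$$
\Big|f(e^{p\theta/Q}e^v)-\sum_{j\le k}\sum_{l<d}f_je^{jp\theta/Q}\frac{(jv)^l}{l!}\Big|\le\frac{C^k}{k!}+C|v|^d\le Cn^{-2}.
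$$

Each exponent $s(y)+jp/Q$ with $j\le k$ is a node. By (11), the double sum contributes equally to the two densities in (9). Hence $\|P^0-P^1\|\le Cn^{-2}$. By (7),

$$
\log(1/\eta)\le\{3/d+C\lambda d\log(2d)\}\log n\le Cd_*^{-1}\log n . \tag{12}
$$

Using the better of (10) and (12) proves both lower bounds for $M\le\log n$. The construction so chosen has $R\le C\log n$.

For every $M$, changing one coefficient by $\eta$ and nothing else gives Kullback–Leibler divergence at most $C\eta^2$, even if $\theta$ is observed. Thus

$$
r_n\ge cn^{-1/2}. \tag{13}
$$

This covers $M>\log n$, where $\kappa=1$.

*Upper bounds.* It suffices to prove (b), since for larger $M$ we can discard the visits after the first $\lfloor\log n\rfloor$.

By Appendix 1, with probability tending to one uniformly, there is a law $\tilde P$ with parameters $(\hat\alpha,\hat\delta,\hat G)$ such that

$$
\|P-\tilde P\|\le n^{-1/9}. \tag{14}
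$$

It belongs to $\mathcal P_M$ after $c_0$ is replaced by a smaller constant. We show that (14) forces the two association parameters to be within $n^{-c\kappa}$. Tildes mark the quantities belonging to $\tilde P$.

By passing to marginal laws we may assume $M\le c_1\log n$, for a small constant $c_1$ to be chosen. This changes $\kappa$ by at most a constant factor, and gives $\lambda\le c_1$ for large $n$.

For $m\le M$ define

$$
z=e^{a_L+\theta},\qquad w=\Lambda(\tau)e^{\delta_0\theta},\qquad d\mu=p_{11}(\theta)^m\,dG(\theta),
$$

and regard $G$ and $\mu$ as measures for $(z,w)$. Appendix 2 shows that (14) implies

$$
\Big|\int z^sw^j\,d(\mu-\tilde\mu)\Big|\le n^{-1/62}\qquad(0\le s\le m,\ 0\le j\le k_n/60). \tag{15}
$$

Under each law $(\log z,\log w)$ lies on a line whose slope is the association parameter. We apply Theorem 2.2 in one of two orientations.

- If $M\le k_n$, take $(u,v)=(\log z,\log w)$, so that $\sigma=1/\delta_0$. Put $d=\lfloor\min(M/2,d_*)\rfloor$, $m=2d$ and $k=\lfloor k_n/120\rfloor$.
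- If $M>k_n$, take $(u,v)=(\log w,\log z)$, so that $\sigma=\delta_0$. Put $d=\lfloor d_*\rfloor$, $k=\lfloor M/2\rfloor$ and $m=2k$.

In both cases take $\rho=p_*^m$, $\varepsilon=n^{-1/62}$ and $\xi=n^{-1/(250d)}$. For large $n$ the hypotheses hold by (15), (R2) and (R4). By (7),

$$
k\asymp\lambda\log n,\qquad dk\le c_1^{1/2}\log n,\qquad\lambda d\log(d+1)\ge c\kappa .
$$

The logarithm of the prefactor $Ck\rho^{-1/2}$ in (2) is $o(k)$ in the first case. In the second case it is at most $Ck$, and $d$ is as large as we wish when $c_1$ is small. Including this prefactor, the three terms of (2) are therefore at most

$$
n^{C\sqrt{c_1}+1/250-1/124},\qquad n^{-(1/250-C\sqrt{c_1})/d},\qquad(d+1)^{-cdk/2},
$$

where $C$ does not depend on $c_1$.

For small $c_1$ each term is at most $n^{-c\kappa}$, because $\kappa\le1/d_*\le1/d\le1$. Since $\kappa\log n\to\infty$ uniformly in $M$, constant factors can be absorbed by decreasing $c$. This proves (b). ∎

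### 3.3 An efficient estimator and its asymptotic variance

We now construct a corrected partial likelihood in the sense of Nakamura (1992). For a given subject, let $N_1$ and $N_L$ count the visits at which the first item is answered $1$ and $L$. Define the entire function

$$
W(x)=\frac{\Gamma(N_L+1)\,\Gamma(N_1+1)}{\Gamma(N_L+1-x)\,\Gamma(N_1+1+x)} .
$$

Similar ratios were used by Grassberger (1988) to estimate powers of probabilities. Put $\vartheta=a_L+\theta$. Appendix 3 shows that, uniformly for $x$ in a compact subset of $\mathbb C$,

$$
\big|E\{W(x)\mid\theta\}-e^{x\vartheta}\big|\le b_M:=CM^C(1-p_*)^M,\qquad E\big\{|W(x)-e^{x\vartheta}|^2\mid\theta\big\}\le C/M . \tag{16}
$$

Define

$$
l_n(\delta)=\frac1n\sum_{i=1}^n\Delta_i\Big[\delta_0W_i'(0)+\delta_1X_i-\log\Big\{\frac1n\sum_{j:\,T_j\ge T_i}W_j(\delta_0)e^{\delta_1X_j}\Big\}\Big].
$$

Let $D$ be a fixed compact rectangle containing $D_0\times D_1$ in its interior. Let $\check\delta$ maximize $l_n$ over $D$, and put $\check I=-\nabla^2l_n(\check\delta)$. If an inner sum fails to be positive on $D$, define both arbitrarily. Neither $\alpha$, $G$ nor $\Lambda$ has to be estimated.

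Let $\delta^o$ be the Cox partial likelihood estimator over $D$ that would be computed if every $\theta_i$ were observed.

**Theorem 3.3.** *As $n,M\to\infty$, uniformly over $\mathcal P_M^+$,*

$$
\check\delta-\delta^o=O_P\{b_M+(nM)^{-1/2}\},\qquad\delta^o-\delta=O_P(n^{-1/2}).
$$

*Suppose that, for some fixed $\epsilon>0$,*

$$
M\ge\frac{(1+\epsilon)\log n}{2\log\{1/(1-p_*)\}}. \tag{17}
$$

*Then $\sqrt n(\check\delta-\delta^o)\to0$ in probability and $(n\check I)^{1/2}(\check\delta-\delta)\to N(0,I_2)$ in distribution, uniformly over $\mathcal P_M^+$.*

**Note.** The estimator $\delta^o$ is efficient when $\theta$ is observed (Begun et al., 1983). Under (17), nothing is lost to first order by not observing it.

**Proof.** Put $V_i=(\vartheta_i,X_i)^T$, and let $l_n^o$ be $l_n$ with $W_i(x)$ replaced by $e^{x\vartheta_i}$. The shift $a_L$ cancels, so $\delta^o$ maximizes $l_n^o$. Put $\varepsilon_n=b_M+(nM)^{-1/2}$.

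Condition on all $(\theta_i,X_i,T_i,\Delta_i)$. The $W_i$ are then independent and satisfy (16). For either arm $a$, the process

$$
t\mapsto\frac1n\sum_i1\{T_i\ge t,\ X_i=a\}\{W_i(x)-e^{x\vartheta_i}\}
$$

consists of partial sums. By Doob's inequality, its expected maximum modulus is at most $C\varepsilon_n$.

Apply this for $x$ on a fixed circle enclosing $0$ and the $\delta_0$-range of $D$. Cauchy's formula gives the same bound for the supremum over $t$ and $\delta_0$ jointly, and for the first two derivatives in $\delta_0$. It also gives $n^{-1}\sum_i\Delta_i\{W_i'(0)-\vartheta_i\}=O_P(\varepsilon_n)$ in the same way.

With probability tending to one, a fraction at least $c$ of the subjects have $T_i=\tau$. The inner averages in $l_n^o$ are then bounded below, and hence

$$
\sup_D\big(|\nabla l_n-\nabla l_n^o|+|\nabla^2l_n-\nabla^2l_n^o|\big)=O_P(\varepsilon_n). \tag{18}
$$

The matrix $-\nabla^2l_n^o$ is $n^{-1}$ times the sum, over failures, of weighted covariance matrices of $V$ in the risk sets. The relative risks are bounded above and below, and every risk set contains the subjects with $T_i=\tau$. By (R3) and (R4),

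$$
\mathrm{Cov}(V)\ge cI_2,\qquad P(T=\tau\mid V)\ge c,\qquad P(\Delta=1)\ge c .
$$

Thus $-\nabla^2l_n^o\ge cI_2$ on $D$ with probability tending to one. Together with (18), this gives $\check\delta-\delta^o=O_P(\varepsilon_n)$.

The rest is the argument of Andersen and Gill (1982). At the true $\delta$, the vector $\sqrt n\,\nabla l_n^o(\delta)$ is the terminal value of a martingale with jumps $O(n^{-1/2})$. Its predictable variation and $-\nabla^2l_n^o(\delta)$ both equal $I_P+o_P(1)$, where $I_P$ is the Cox information and $cI_2\le I_P\le CI_2$. These approximations are uniform in $P$, because $V$ and $\Lambda(\tau)$ are bounded and the risk sets contain a fraction at least $c$ of the sample.

The third derivatives of $l_n^o$ are bounded. Therefore

$$
\sqrt n(\delta^o-\delta)=I_P^{-1}\sqrt n\,\nabla l_n^o(\delta)+o_P(1),
$$

and (18) gives $\check I=I_P+o_P(1)$. The martingale central limit theorem applies along every sequence of laws for which $I_P$ converges. This proves uniform asymptotic normality of $\delta^o$. Finally, (17) implies $\sqrt n\,\varepsilon_n\to0$. ∎

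## 4. Discussion

Theorems 3.2 and 3.3 and the bound (13) give the same threshold for the association in $\mathcal P_M$ and for both coefficients in $\mathcal P_M^+$. The minimax error is $n^{-o(1)}$ if $M=o(\log n)$. It is polynomially small if $M/\log n$ stays bounded away from zero, and it is of exact order $n^{-1/2}$ under (17).

With few visits, a root-$n$ standard error for the association therefore rests on the assumed number of classes. No rule for selecting $R$ can make such an interval uniformly valid. The treatment effect is better protected when the classes are independent of treatment: Appendix 2 gives it a polynomial rate in $\mathcal P_M$, in contrast with Theorem 3.2(c).

We have assumed that all $M$ questionnaires are available. If scheduled visits stop at failure or censoring, the data are a function of ours and the lower bounds remain valid. Suppose that $M$ visits precede a time $t_0<\tau$ with $\Lambda(\tau)-\Lambda(t_0)\ge c$. The subjects with $T>t_0$ then form a sample from $\mathcal P_M^+$ with other constants, and Theorem 3.3 gives root-$n$ inference from them.

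Some questions remain open. We have determined the order of the exponent but not its constant, and the first three regimes are separated only at very large $n$. The matching upper bound uses a nonzero treatment effect and a common latent distribution to recover the time scale, so the order of the exponent in $\mathcal P_M^+$ is not determined for $M=o(\log n)$. The least favourable laws have rational scores, and the rate could differ if the scores were known irrational numbers. Finally, Theorem 3.2(b) concerns the global maximum of the profile likelihood, which the EM algorithm need not find.

## Appendix 1: Convergence of the fitted law

We prove (14) for $M\le\log n$. The comparison with a discretized version of the true hazard follows Murphy (1994).

Let $H(t)=P(T\le t,\Delta=1)$, let $H_n$ be its empirical version, and let $\mathbb P_n$ be the empirical measure. With probability tending to one uniformly, $\|H_n-H\|_\infty\le n^{-1/3}$ and a fraction at least $c$ of the subjects have $T_i=\tau$. We work on this event.

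The maximum defining $pl_n$ is attained, since the criterion tends to $-\infty$ when a jump tends to $0$ or $\infty$. At $(\hat\alpha,\hat\delta,\hat G)$, differentiation in the jumps gives

$$
d\hat\Lambda=dH_n/\hat S,\qquad\hat S(t)=n^{-1}\sum_i1\{T_i\ge t\}\bar w_i ,
$$

where $\bar w_i\in[c,C]$ is the posterior mean of the relative risk of subject $i$. The true hazard satisfies $d\Lambda=dH/S$ with $S(t)=E[1\{T\ge t\}e^{\delta_0\theta+\delta_1X}]$. Both $S$ and $\hat S$ are nonincreasing on $[0,\tau]$, with values in $[c,C]$.

Define $d\tilde\Lambda=dH/\hat S$ and $d\Lambda_n=dH_n/S$. Integration by parts gives

$$
\|\tilde\Lambda-\hat\Lambda\|_\infty+\|\Lambda_n-\Lambda\|_\infty\le Cn^{-1/3}.
$$

The function $\tilde\Lambda$ is continuous and $c\le\tilde\Lambda(\tau)\le C$. Let $\tilde P$ have parameters $(\hat\alpha,\hat\delta,\hat G,\tilde\Lambda)$ and the true laws of $X$ and $T^c$. Then

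$$
\log\frac{d\tilde P}{dP}=\Delta\log\frac{S(T)}{\hat S(T)}+\Psi(O;\hat\alpha,\hat\delta,\hat G,\tilde\Lambda)-\Psi(O;\alpha,\delta,G,\Lambda). \tag{19}
$$

The function $\Psi$ is $C$-Lipschitz in $\Lambda(T)$. Comparing the criterion at the estimator with its value at $(\alpha,\delta,G,\Lambda_n)$ therefore gives

$$
\mathbb P_n\log(d\tilde P/dP)\ge-Cn^{-1/3}.
$$

We next replace $\mathbb P_n$ by $P$. For the first term of (19), the error is at most $Cn^{-1/3}$ by integration by parts.

The other two terms have the form $\log\int e^\psi dG$. Here $|\psi|\le C'M$ for a constant $C'$, and $\psi$ is $CM$-Lipschitz in $(\theta,\alpha,\delta,\Lambda(T))$. Both $\Lambda$ and $\tilde\Lambda$ are $C$-Lipschitz functions of $H(t)$ that vanish at zero. This class has an $\epsilon$-net of log cardinality $C/\epsilon$.

Take $\epsilon=n^{-1/3}$. Move $(\alpha,\delta)$ and the atoms of $G$ to grids of mesh $\epsilon$, and round the masses up to multiples of $\epsilon^2e^{-2C'M}$. This gives a $CM\epsilon$-net in the supremum norm for the functions $\Psi$, of log cardinality at most $Cn^{1/3}\log n$.

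By Hoeffding's inequality, $\sup|(\mathbb P_n-P)\Psi|\le n^{-1/4}$ outside an event of probability at most

$$
2\exp\{Cn^{1/3}\log n-cn^{1/2}/(\log n)^2\}.
$$

Thus the Kullback–Leibler divergence $P\log(dP/d\tilde P)$ is at most $Cn^{-1/4}$. Pinsker's inequality gives (14). ∎

## Appendix 2: From the fitted law to the mixed moments

We deduce (15) from (14), for $m\le M\le c_1\log n$ with $c_1$ small.

**Removing the censoring.** For $0\le s\le m$, let $E_s$ be the event that the first item is answered $L$ at the first $s$ visits and $1$ at the next $m-s$. Then $P(E_s\mid\theta)=p_{11}(\theta)^mz^s\ge p_*^m$.

Let $E$ be one of these events or the sure event. Put

$$
H(t)=P(E,X=x,T\le t,\Delta=1),\qquad\bar H(t)=P(E,X=x,T\ge t)\ge cp_*^m .
$$

By independent censoring, for $t\le\tau$,

$$
P(E,T^*>t\mid X=x)=P(E\mid X=x)\exp\Big(-\int_0^t dH/\bar H\Big).
$$

Since $1/\bar H$ is monotone, integration by parts and (14) show that this probability differs between $P$ and $\tilde P$ by at most $Cp_*^{-2m}n^{-1/9}$. For small $c_1$ and large $n$, this is at most $\epsilon:=n^{-1/10}$.

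**Recovering the time scale.** This step is a quantitative form of the identification argument of Elbers and Ridder (1982). Put

$$
U=\Lambda/\Lambda(\tau),\qquad q=e^{\delta_1}\in[c,1-c],\qquad F(u)=\int e^{-uw}dG .
$$

The survival functions in the two arms are $F(U(t))$ and $F(qU(t))$. Let $\chi=\tilde F^{-1}\circ F$ on $[0,1]$. Since $w\in[c,C]$ under both laws, $\chi(0)=0$, $\chi'\ge c$, and the first three derivatives of $\chi$ are bounded by $C$.

Taking $E$ to be the sure event gives

$$
|\tilde U-\chi(U)|\le C\epsilon,\qquad|\tilde q\tilde U-\chi(qU)|\le C\epsilon .
$$

As $U$ maps onto $[0,1]$, the function $g(u)=\chi(qu)-\tilde q\chi(u)$ is bounded there by $C\epsilon$. Its third derivative is bounded. Finite differences with step $\epsilon^{1/3}$ therefore give $|g'|+|g''|\le C\epsilon^{1/3}$.

From $g'(0)=(q-\tilde q)\chi'(0)$ we obtain $|q-\tilde q|\le C\epsilon^{1/3}$. From $g''(u)=q^2\chi''(qu)-\tilde q\chi''(u)$ we obtain

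$$
(\tilde q-q^2)\|\chi''\|_\infty\le C\epsilon^{1/3},
$$

where $\tilde q-q^2\ge c$ for large $n$. Finally $\chi(0)=0$ and $|\chi(1)-1|\le C\epsilon$. Hence $\chi$ is within $C\epsilon^{1/3}$ of the identity, and

$$
|\delta_1-\tilde\delta_1|+\|U-\tilde U\|_\infty\le Cn^{-1/30}. \tag{20}
$$

**Extracting the moments.** We have $P(E_s,T^*>t\mid X=0)=\int z^se^{-U(t)w}d\mu$ and $\int z^sd\mu\le1$, and likewise under $\tilde P$. By (20), the function

$$
D_s(u)=\int z^se^{-uw}\,d(\mu-\tilde\mu)
$$

is bounded by $Cn^{-1/30}$ on $[0,1]$.

Its Taylor polynomial at zero of degree $i=\lceil k_n\rceil$ differs from it on $[0,1]$ by at most $C^i/i!=n^{-1+o(1)}$. By Bernstein's growth inequality, the coefficients of a polynomial of degree $i$ are at most $C^i=n^{o(1)}$ times its maximum modulus on $[0,1]$. For $j\le k_n/60$ we have $j!\le n^{1/60}$, so

$$
|D_s^{(j)}(0)|\le n^{1/60-1/30+o(1)}\le n^{-1/62}.
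$$

This is (15). ∎

## Appendix 3: Bias and variance of the gamma ratio

We prove (16). Constants may depend on the compact set containing $x$.

Given $\theta$ and $K=N_1+N_L$, the count $N_L$ is binomial with parameters $K$ and $p=p_{1L}/(p_{11}+p_{1L})$. Put $q=1-p$, so that $p/q=e^\vartheta$.

By Stirling's formula, $|W(x)|\le C(K+1)^C$ always, and $W(x)=(N_L/N_1)^x\{1+O(1/K)\}$ when $N_1,N_L\ge cK>0$. Hoeffding's inequality and the binomial variance then give

$$
E\big\{|W(x)-e^{x\vartheta}|^2\mid\theta,K\big\}\le C/(K+1). \tag{21}
$$

For the bias, define for every integer $K\ge0$

$$
\beta_K(y)=\frac{K!\,p^yq^{K-y}}{\Gamma(y+1)\Gamma(K-y+1)},\qquad\Phi_K=\sum_{a=0}^K\beta_K(a-x).
$$

Cancelling factorials shows that $E\{W(x)\mid\theta,K\}=e^{x\vartheta}\Phi_K$. By (21), $\Phi_K\to1$ as $K\to\infty$.

Pascal's rule $\beta_{K+1}(y)=p\beta_K(y-1)+q\beta_K(y)$ holds for all complex $y$. It gives

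$$
\Phi_{K+1}-\Phi_K=\frac{K!\,p^{-x}q^{K+1+x}}{\Gamma(-x)\Gamma(K+2+x)}+\frac{K!\,p^{K+1-x}q^x}{\Gamma(K+2-x)\Gamma(x)} .
$$

The modulus of the right side is at most $C(K+1)^C\max(p,q)^K$. Summing from $K$ to infinity gives a bound of the same form for $|\Phi_K-1|$.

Finally, given $\theta$, the variable $K$ is binomial with parameters $M$ and $p_{11}+p_{1L}$. Therefore

$$
E\{\max(p,q)^K\mid\theta\}=\{1-\min(p_{11},p_{1L})\}^M\le(1-p_*)^M,\qquad E\{(K+1)^{-1}\mid\theta\}\le C/M .
$$

Averaging over $K$ proves (16). ∎
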